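# A Least-Norm Proof of Exact Conic Relaxation for SOS-Convex Polynomial Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Jeyakumar and Li proved that a feasible conic sum-of-squares convex polynomial program has an exact conic programming relaxation, provided that an associated image set is closed. In this paper, we give a short, self-contained proof of their theorem, with the same hypotheses and the same degree bound. A point of least norm in a translate of the image set supplies both a multiplier and a critical point of the Lagrangian. The sum-of-squares certificate then follows from the definition of sum-of-squares convexity by taking one limit. The argument uses no separation theorem, no Frank–Wolfe type attainment theorem, and not even the convexity of the image set.

**Keywords** Convex cone programs · SOS-convex polynomials · Exact relaxation · Positivstellensatz

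**Mathematics Subject Classification** 90C22 · 90C25 · 90C46

## 1 Introduction

Polynomial cone programs minimize a polynomial $f$ subject to a constraint $G(x)\in -K$, where $G$ is a polynomial map and $K$ is a closed convex cone. Convex quadratic, second-order cone and semidefinite programs all have this form. A basic question is when the optimal value can be found from a single conic linear program.

Sum-of-squares convexity (SOS-convexity) provides an answer. Helton and Nie [2, Lemma 8] showed that an SOS-convex polynomial which vanishes at a point, together with its gradient, is a sum of squares. Lasserre [3,4] combined this fact with Karush–Kuhn–Tucker multipliers to obtain exact relaxations for inequality constraints, assuming Slater's condition and the existence of a minimizer. Robust versions appear in [5]. For general cones, the main theorem of Jeyakumar and Li [1, Theorem 3.1] gives an exact relaxation of every feasible conic SOS-convex program for which the set

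$$\Omega:=(f,G)(\mathbb R^n)+(\mathbb R_+\times K)$$

is closed.

The proof in [1] has three stages. Strict separation from the convex set $\Omega$ produces a multiplier. The Frank–Wolfe type theorem of Belousov and Klatte [6] then produces a minimizer of the Lagrangian. Finally, the first-order characterization of SOS-convexity of Ahmadi and Parrilo [7] produces a sum of squares. The proof of exactness in [5] also passes through duality and [6], and later work such as [8] still finds the multipliers first and converts the Lagrangian by a separate lemma. Lasserre's Jensen inequality [4, Theorem 2.6] treats the moment relaxation directly, but a duality argument is then needed to reach the sum-of-squares relaxation. We know of no earlier proof of [1, Theorem 3.1] that is simpler than the original one.

Our aim is to show that the first two stages can be replaced by a single elementary step. The contributions are as follows.

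- (i) For a feasible system with $\Omega$ closed, we prove the Positivstellensatz [1, Theorem 2.1] by minimizing the norm over $\Omega$. If the minimum occurs at $v=(f,G)(u)+c$, with $c\in\mathbb R_+\times K$, then $v$ is the multiplier and $u$ is already a critical point of the Lagrangian. The main theorem of [1] follows at once.
- (ii) As a supplement, we derive the two companion results of [1]: exactness for feasible programs with polyhedral cones, and exactness with attainment for strictly feasible programs of finite value.

The individual devices are known. Nearest points underlie the usual proof of strict separation. Least-squares residuals serve as certificates in Dax's proof of Farkas' lemma [9], and the least-squares treatment of an objective together with its constraints goes back to Morrison [10]. The limit that we take is the one in the proof of [7, Theorem 3.1]. What we add is the observation that retaining the point $u$, which a separation theorem discards, removes the attainment problem altogether.

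The paper is organized as follows. Section 2 proves the Positivstellensatz. Section 3 deduces the main theorem and then the companion results. Section 4 concludes.

## 2 Conic SOS-Convexity and a Least-Norm Positivstellensatz

We first fix the notation. Throughout, $K\subseteq\mathbb R^m$ is a closed convex cone, and

$$K^\oplus=\{\lambda\in\mathbb R^m:\langle\lambda,k\rangle\ge0\text{ for all }k\in K\}$$

is its dual cone. Norms are Euclidean. For even $d$, we write $\Sigma^2_d[x]$ for the cone of sums of squares of degree at most $d$ in $x\in\mathbb R^n$. Convergence of polynomials of bounded degree means convergence of their coefficients. We use the same definitions as [1].

**Definition 2.1** (SOS-convexity) A polynomial $h$ on $\mathbb R^n$ is *SOS-convex* if, for every $\alpha\in[0,1]$,

$$\alpha h(x)+(1-\alpha)h(y)-h(\alpha x+(1-\alpha)y)\tag{1}$$

is a sum of squares in $(x,y)$. A polynomial map $G:\mathbb R^n\to\mathbb R^m$ is *$K$-SOS-convex* if $\langle\lambda,G\rangle$ is SOS-convex for every $\lambda\in K^\oplus$.

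SOS-convexity is clearly preserved by nonnegative linear combinations and by adding constants. The only auxiliary fact needed for the main theorem is due to Robinson [11]. We include its standard proof.

**Lemma 2.1** *The cone $\Sigma_d^2[x]$ is closed.*

*Proof* If $\sum_jq_j^2$ has degree at most $d$, then each $q_j$ has degree at most $d/2$, since squares of leading forms cannot cancel. Let the column $b$ list a basis of the polynomials of degree at most $d/2$ that is orthonormal in $L^2([0,1]^n)$. Then $\Sigma_d^2[x]=\{b^TQb:Q\succeq0\}$ and $\operatorname{Tr}Q=\int_{[0,1]^n}b^TQb$. So, if $b^TQ_kb\to p$ with $Q_k\succeq0$, the matrices $Q_k$ are bounded. Any cluster point $Q$ satisfies $Q\succeq0$ and $p=b^TQb$. □

### 2.1 Positivity over Conic SOS-Convex Systems

For a polynomial $f$ and a polynomial map $G$, let $F:=\{x:G(x)\in-K\}$, let $\Omega$ be as in Section 1, and let $d$ be the smallest even number with $d\ge\max\{\deg f,\deg G\}$.

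**Theorem 2.1** (Positivstellensatz; [1, Theorem 2.1]) *Let $f$ be SOS-convex and let $G$ be $K$-SOS-convex. Suppose that $F\neq\emptyset$ and that $\Omega$ is closed. Then the following are equivalent:*

- (i) *$f>0$ on $F$;*
- (ii) *$f+\langle\lambda,G\rangle-\delta\in\Sigma_d^2[x]$ for some $\lambda\in K^\oplus$ and $\delta>0$.*

*Proof* [(ii) ⇒ (i)] On $F$ we have $\langle\lambda,G\rangle\le0$, and so $f\ge\delta$.

[(i) ⇒ (ii)] Write $H=(f,G)$ and $C=\mathbb R_+\times K$. The nonempty closed set $\Omega$ has a point of least norm,

$$v=(\tau,\eta)=H(u)+c,\qquad u\in\mathbb R^n,\ c\in C.$$

Here $v\ne0$, since otherwise $u\in F$ and $f(u)\le0$. Put

$$h:=\langle v,H\rangle=\tau f+\langle\eta,G\rangle .$$

The pair $(u,c)$ minimizes $\frac12\|H(x)+z\|^2$ over $(x,z)\in\mathbb R^n\times C$. We differentiate at this pair in three ways.

- Varying $x$ gives $\nabla h(u)=0$.
- Taking $z=c+tw$, with $w\in C$ and $t\downarrow0$, gives $\langle v,w\rangle\ge0$. Hence $\tau\ge0$ and $\eta\in K^\oplus$, and so $h$ is SOS-convex.
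- Taking $z=(1+t)c$, with $|t|<1$, gives $\langle v,c\rangle=0$. Hence $h(u)=\langle v,v-c\rangle=\|v\|^2$.

Setting $y=u$ in (1) and dividing by $\alpha\in(0,1]$, we get

$$h(x)-h(u)-\frac{h(u+\alpha(x-u))-h(u)}{\alpha}\in\Sigma_d^2[x].\tag{2}$$

Since $\nabla h(u)=0$, the numerator is divisible by $\alpha^2$ as a polynomial in $(\alpha,x)$. The fraction therefore tends to $0$ as $\alpha\downarrow0$, and Lemma 2.1 yields

$$\tau f+\langle\eta,G\rangle-\|v\|^2\in\Sigma_d^2[x].\tag{3}$$

At any $x_0\in F$, this gives $\tau f(x_0)\ge\|v\|^2>0$, so $\tau>0$. Dividing (3) by $\tau$ proves (ii), with $\lambda=\eta/\tau$ and $\delta=\|v\|^2/\tau$. □

*Remark 2.1* (Comparison with the original proof) The least-norm step is no more than the usual proof of the separation theorem quoted in [1]. Likewise, Lemma 2.1 and the limit in (2) are already part of the proof of the first-order characterization quoted there. Two ingredients of [1] disappear with nothing in their place:

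- the attainment theorem of [6], which concerns the behavior of convex polynomials at infinity;
- the convexity of $\Omega$, whose derivation from Definition 2.1 uses the bipolar identity $K^{\oplus\oplus}=K$.

The proof also identifies $\lambda$ and $\delta$ explicitly in terms of $v$.

## 3 Exactness of the Conic Programming Relaxation

We now turn to the program

$$\inf_{x\in\mathbb R^n}\{f(x):G(x)\in-K\}\tag{P}$$

and its relaxation

$$\sup_{\mu\in\mathbb R,\ \lambda\in K^\oplus}\{\mu:f+\langle\lambda,G\rangle-\mu\in\Sigma_d^2[x]\},\tag{RP}$$

with the convention $\sup\emptyset=-\infty$. If $(\mu,\lambda)$ is feasible for (RP) and $x\in F$, then $f(x)\ge f(x)+\langle\lambda,G(x)\rangle\ge\mu$. Thus we always have

$$\sup(RP)\le\inf(P).\tag{4}$$

**Theorem 3.1** (Exact relaxation; [1, Theorem 3.1]) *Let $f$ be SOS-convex and let $G$ be $K$-SOS-convex. If $F\ne\emptyset$ and $\Omega$ is closed, then $\inf(P)=\sup(RP)$.*

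*Proof* By (4), we may assume that $\inf(P)>-\infty$. Let $\mu<\inf(P)$. Then $f-\mu$ is SOS-convex and positive on $F$, and replacing $f$ by $f-\mu$ only translates $\Omega$. Theorem 2.1 gives a feasible pair $(\mu+\delta,\lambda)$ for (RP) with $\delta>0$. Hence $\sup(RP)>\mu$, and we let $\mu\uparrow\inf(P)$. □

This completes the proof of the main theorem. The following example shows the construction in a case where no Karush–Kuhn–Tucker multiplier exists.

*Example 3.1* Let $f(x)=x$, $G(x)=x^2$ and $K=\mathbb R_+$, so that $\inf(P)=0$. For $t>0$, take $\mu=-t-2t^3$. The point of least norm in $\Omega-(\mu,0)$ is $v=(2t^3,t^2)$, with $u=-t$ and $c=0$. The certificate (3) reads

$$2t^3(x-\mu)+t^2x^2-\|v\|^2=t^2(x+t)^2 .$$

As $t\downarrow0$, the bound $\mu$ tends to $0$, while $\lambda=1/(2t)$ tends to infinity. The supremum in (RP) is not attained, because $x+\lambda x^2$ takes negative values for every $\lambda$.

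The rest of this section recovers the companion results of [1]. None of it is used above. For polyhedral cones, closedness is automatic by the next lemma. It is a known consequence of [6], and we give the classical recession argument for it.

**Lemma 3.1** *Let $p_1,\dots,p_l$ be convex polynomials on $\mathbb R^n$. If the system $p_j\le\epsilon$, $j=1,\dots,l$, is solvable for every $\epsilon>0$, then it is solvable for $\epsilon=0$.*

*Proof* We use induction on $l$, the case $l=0$ being trivial. Let $x_k$ be a solution of least norm for $\epsilon=1/k$. Any cluster point of $(x_k)$ is a solution for $\epsilon=0$. So we may assume that $\|x_k\|\to\infty$ and, along a subsequence, that $x_k/\|x_k\|\to e$.

Fix $x\in\mathbb R^n$ and $t\ge0$, and put $\theta_k=t/\|x_k\|$. For large $k$, convexity gives

$$p_j((1-\theta_k)x+\theta_kx_k)\le(1-\theta_k)p_j(x)+\theta_k/k .$$

In the limit, $p_j(x+te)\le p_j(x)$. A convex polynomial in $t$ that is bounded above for $t\ge0$ is affine. Hence

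$$p_j(x+te)=p_j(x)+t\beta_j(x)\quad\text{for all }t\in\mathbb R,\qquad\beta_j(x)\le0 .$$

The function $\beta_j(x)=\lim_{t\to\infty}p_j(x+te)/t$ is convex and bounded above on $\mathbb R^n$, so it is constant.

If every $\beta_j$ were zero, then for large $k$ in the subsequence, $x_k-e$ would be a solution for $\epsilon=1/k$ of smaller norm than $x_k$. So, after relabeling, $\beta_l<0$. By induction, some $x$ satisfies $p_j(x)\le0$ for all $j<l$. Then $x+te$ satisfies all $l$ inequalities for large $t$. □

**Corollary 3.1** (Polyhedral cones; [1, Corollary 3.3]) *Let $K=\{y:\langle a_j,y\rangle\ge0,\ j=1,\dots,s\}$. Let $f$ be SOS-convex, let $G$ be $K$-SOS-convex, and let $F\neq\emptyset$. Then*

$$\inf(P)=\sup_{\mu\in\mathbb R,\ \nu\in\mathbb R^s_+}\Big\{\mu:f+\sum_{j=1}^s\nu_j\langle a_j,G\rangle-\mu\in\Sigma_d^2[x]\Big\}.$$

*Proof* Put $g_j=\langle a_j,G\rangle$. Since $a_j\in K^\oplus$, the map $g=(g_1,\dots,g_s)$ is $\mathbb R_+^s$-SOS-convex, and $F=\{x:g(x)\in-\mathbb R^s_+\}$. If $(y_0,\dots,y_s)$ lies in the closure of $(f,g)(\mathbb R^n)+\mathbb R_+^{s+1}$, then Lemma 3.1, applied to $f-y_0$ and the $g_j-y_j$, shows that it lies in this set. Now apply Theorem 3.1 to $f$, $g$ and $\mathbb R^s_+$. □

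Lastly, we treat strict feasibility by a coercive perturbation, a device also used in [3].

**Theorem 3.2** (Attainment under strict feasibility; [1, Theorem 3.2]) *Let $f$ be SOS-convex and let $G$ be $K$-SOS-convex, with $G(x_0)\in-\operatorname{int}K$ for some $x_0$. Then $\inf(P)=\sup(RP)$, and the supremum is attained whenever it is finite.*

*Proof* By (4), we may assume that $r:=\inf(P)$ is finite. For $\epsilon\in(0,1]$, put

$$f_\epsilon(x):=f(x)-r+\epsilon(1+\|x\|^2).$$

This polynomial is positive on $F$. It is SOS-convex, because (1) equals $\alpha(1-\alpha)\|x-y\|^2$ when $h=\|\cdot\|^2$. It is coercive, because the convex function $f$ lies above its tangent plane at $0$.

Suppose that $(f_\epsilon,G)(x_k)+c_k$ converges, where $c_k\in\mathbb R_+\times K$. By coercivity, $(x_k)$ is bounded, so $x_k$ and $c_k$ both converge along a subsequence. Thus $(f_\epsilon,G)(\mathbb R^n)+(\mathbb R_+\times K)$ is closed, and Theorem 2.1 gives $\lambda_\epsilon\in K^\oplus$ with

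$$f_\epsilon+\langle\lambda_\epsilon,G\rangle\in\Sigma^2_{\max\{d,2\}}[x].$$

Choose $\rho>0$ such that $K$ contains the closed ball of radius $\rho$ about $-G(x_0)$. Then

$$\rho\|\lambda_\epsilon\|\le-\langle\lambda_\epsilon,G(x_0)\rangle\le f_\epsilon(x_0)\le f_1(x_0).$$

So $\lambda_\epsilon$ has a cluster point $\lambda\in K^\oplus$ as $\epsilon\downarrow0$. By Lemma 2.1, $f-r+\langle\lambda,G\rangle$ is a sum of squares, and its degree is at most $d$. Hence $(r,\lambda)$ is feasible for (RP), and it is optimal by (4). □

## 4 Conclusions

For a feasible conic SOS-convex program with closed image set, we obtained the exact relaxation theorem of Jeyakumar and Li from one least-norm problem and one limit. The closedness hypothesis provides both the multiplier and the point at which the Lagrangian is expanded, so no separate attainment theorem is needed. It would be of interest to see whether the same observation shortens the proofs of related results for robust and fractional SOS-convex programs [5,8].
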